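# Limits of the Majority Rule for Nonlinear Outcome Models with Discrete Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear outcome models, a valid majority of instruments identifies the causal effect whether the instruments are discrete or continuous. We show that this fails in the semi-parametric model of Li and Guo (2020), and we determine the minimax exponent for its conditional average treatment effect. We consider a binary outcome, a regression function of smoothness two, and a bounded first-stage error independent of the instruments. At least two of the $p$ candidates are continuous with full support, and one of these is valid. At most $r$ candidates are invalid, where $1\le r<p/2$, and at least $k=p-2r$ are bounded and integer-valued. If $k=1$, the effect is not identified. If $k=2$, no estimator converges uniformly faster than $n^{-2/7}$, and this exponent is attained for almost every first stage. If $k\ge3$, the exponent is $1/3$ for almost every first stage, as it is when the valid instruments are known. For every first stage with nonzero coefficients, the exponent along the worst sequence of sample sizes is an explicit function of a Diophantine exponent of those coefficients. One estimator attains all these exponents.

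## 1 Introduction

Instrumental variables (IVs) remove unmeasured confounding only if they have no direct effect on the outcome and no association with the confounder. These properties are hard to defend for any particular candidate. Robust methods therefore assume the *majority rule*: more than half of the candidates are valid, without specifying which ones.

Many candidate IVs are discrete. Examples are random assignments, genotypes and years of schooling. Discreteness plays no role in the linear theory. This paper asks what the majority rule can deliver when the outcome model is nonlinear and some candidates are discrete.

### 1.1 Existing works

For linear outcome models, identification and estimation under the majority rule were developed by Bowden et al. (2016), Kang et al. (2016) and Windmeijer et al. (2019). Guo (2023) constructed uniformly valid confidence intervals of parametric length. Thus, with a fixed number of strong IVs, not knowing the valid set costs nothing in the rate. Mei, Fan and Guo (2026) showed that the rule must be strengthened when there are several treatments. We consider a single treatment.

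Li and Guo (2020) extended the rule to a model with an unknown link and two linear indices. Given a $\sqrt n$-consistent estimate of the indices, their SpotIV estimator has error of order $h^2+(nh^2)^{-1/2}$. At the best bandwidth $h$, this is $n^{-1/3}$. They give no lower bound. In index regression with continuous covariates, unknown indices are known to cost a logarithmic factor in pointwise risk (Lepski and Serdyukova, 2014; Serdyukova, 2026).

Two earlier ideas underlie our argument. Ichimura (1993) excluded periodic links in order to identify the coefficients of discrete regressors in a single-index model. Johnstone and Raimondo (2004) showed that Diophantine approximation governs minimax rates in boxcar deconvolution; see Pensky and Sapatinas (2011) for several channels. In our problem a valid continuous IV is present, and the arithmetic enters only because its identity is unknown.

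### 1.2 Our results and contributions

Suppose that at most $r$ of the $p$ candidates are invalid, and call $k=p-2r$ the *margin*. Under Conditions 2.1–2.3 below, the minimax absolute error for the conditional average treatment effect (CATE) is as follows.

| Setting | Minimax error | First-stage coefficients |
|---|---|---|
| A valid continuous IV is known | $n^{-1/3+o(1)}$ | all |
| Fewer than $k$ discrete IVs | $n^{-1/3+o(1)}$ | all |
| $k=1$, at least one discrete IV | not identified | all |
| $k=2$, at least two discrete IVs | $n^{-2/7+o(1)}$ | almost all (lower bound: all) |
| $k\ge3$, at least $k$ discrete IVs | $n^{-1/3+o(1)}$ | almost all |

The usual majority rule has $k=1$ for odd $p$ and $k=2$ for even $p$. So one binary candidate destroys identification when $p$ is odd, and two cost a power of $n$ when $p$ is even. Theorem 4.3 also covers the exceptional first stages.

The lower bounds hold even when the link is a known threshold function, the first stage is known, and no IV has a direct effect. The upper bounds use no linearity or eigenvalue condition and no knowledge of the design. They come with a confidence interval whose asymptotic coverage holds even when the CATE is not identified. Our estimator is a theoretical device, and we do not claim that it is computationally efficient. We also do not determine logarithmic factors.

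### 1.3 Organization of the rest of the paper

Section 2 states the model and gives an explicit counterexample. Section 3 constructs the estimator, and Section 4 presents the bounds. The remaining proofs are in the appendices.

## 2 Nonlinear outcome models with discrete instruments

### 2.1 Model and conditions

We observe i.i.d. triples $(y_i,d_i,w_i)$, $1\le i\le n$, with outcome $y_i\in\{0,1\}$, exposure $d_i\in\mathbb R$ and candidate IVs $w_i\in\mathbb R^p$. There are no baseline covariates. The model of Li and Guo (2020) is
$$
\mathbb E[y_i^{(d)}\mid w_i=w,u_i=u]=q(d\beta+w^\top\kappa,u),\qquad d_i=w_i^\top\gamma+v_i .
$$
Here $y_i=y_i^{(d_i)}$, and $y_i^{(d)}$ is independent of $d_i$ given $(w_i,u_i)$. Given $(w_i,v_i)$, the confounder $u_i\in\mathbb R$ has a density $f_u(\cdot\mid w_i^\top\eta,v_i)$ with $\eta\in\mathbb R^p$.

Write $\theta=(\beta,\kappa,\eta)$ and $g(a,b,v)=\int q(a,u)f_u(u\mid b,v)\,du$. The regression of $y_i$ on $(w_i,v_i)$ is
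$$
m_{\theta,g}(w,v)=g\big((w^\top\gamma+v)\beta+w^\top\kappa,\;w^\top\eta,\;v\big).
$$
Fix $w_0$ and two exposure levels $d_0\ne d_0'$. When $v_i$ is independent of $w_i$, the CATE $\mathbb E[y_i^{(d_0)}-y_i^{(d_0')}\mid w_i=w_0]$ equals
$$
\tau(\theta,g)=\mathbb E\big[g(d_0\beta+w_0^\top\kappa,w_0^\top\eta,v_i)-g(d_0'\beta+w_0^\top\kappa,w_0^\top\eta,v_i)\big]. \tag{1}
$$

We split $w_i=(x_i,z_i)$ into continuous IVs, indexed by $\mathcal C$, and discrete IVs, indexed by $\mathcal D$. Likewise $w_0=(x_0,z_0)$. Coordinate vectors are denoted by $e_j$.

**Condition 2.1 (Design).**

(a) Every $\gamma_j$ is nonzero and $\mathbb E\|w_i\|_2^2<\infty$. The error $v_i$ is independent of $w_i$, is bounded, and has mean zero and a bounded density.

(b) The support of $z_i$ is a finite subset of $\mathbb Z^{\mathcal D}$. It contains $z_0$ and, for each $j\in\mathcal D$, at least one of $z_0\pm e_j$.

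(c) $|\mathcal C|\ge2$. Given each value of $z_i$, the vector $x_i$ has a continuous positive density on $\mathbb R^{\mathcal C}$. Each coordinate of $x_i$ has a bounded density.

Let $\mathcal V(\theta)=\{j:\kappa_j=\eta_j=0\}$ be the set of valid IVs. Fix an integer $1\le r<p/2$ and put $k=p-2r$.

**Condition 2.2 (Majority rule with margin $k$).** The parameter $\theta$ lies in
$$
\Theta=\{\theta\in[-1,1]^{2p+1}:\ |\mathcal V(\theta)|\ge p-r,\ \mathcal V(\theta)\cap\mathcal C\neq\emptyset\}.
$$

The valid continuous IV provides the overlap needed for the partial mean (1). None of our negative results is therefore due to a lack of overlap.

**Condition 2.3 (Smoothness).** For a given $L\ge1$, $g$ lies in the class $\mathcal G$ of functions $\mathbb R^3\to[0,1]$ whose gradient has norm at most $L$ and is $L$-Lipschitz.

With $\gamma$ and the law of $(w_i,v_i)$ held fixed, define
$$
R_n=\inf_{\tilde\tau}\sup\mathbb E|\tilde\tau-\tau(\theta,g)|,
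$$
where the supremum is over models satisfying Conditions 2.2 and 2.3. We say that the CATE is *not identified* if two such models have the same observed law and different CATEs. Constants $c,C>0$ may depend on $p,r,L,\gamma$, the law of $(w_i,v_i)$ and $(d_0,d_0',w_0)$. Throughout, $n\ge3$.

### 2.2 A valid majority does not determine the sign of the effect

**Proposition 2.1.** *Let $x_1,x_2\sim N(0,1)$, $z\sim\mathrm{Bernoulli}(1/2)$ and $v\sim U[-1,1]$ be independent, and let $d=x_1+x_2+z+v$. There are two models with the same observed law, each with smooth $g$ and exactly one invalid IV, whose CATEs at $w_0=0$ are $\pm(\tanh d_0-\tanh d_0')/16$.*

*Proof.* Take $\beta=1$, $\kappa=0$ and, for $u\in[0,1]$,
$$
q(a,u)=\tfrac12+\tfrac14\tanh(a)\{\cos2\pi u-\cos2\pi(a-2u)\},
$$
$$
f_u(u\mid b,v)=1+\tfrac12\cos2\pi(u-b)+\tfrac12\cos2\pi(2u-b-v).
$$
Integration gives $g(a,b,v)=\frac12+\frac1{16}\tanh(a)\{\cos2\pi b-\cos2\pi(a-b-v)\}$. The first model uses $(q,f_u)$ and $\eta=e_1$. The second uses $(1-q,f_u)$ and $\eta=e_2$. Since $z$ is an integer, both have the regression function
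$$
\tfrac12+\tfrac1{16}\tanh(d)\{\cos2\pi x_1-\cos2\pi x_2\}.
$$
The CATEs follow from (1) and $\mathbb E\cos2\pi(a-v)=0$ for fixed $a$. ∎

The binary IV is valid in both models. In a linear model it would decide between them. Here it shifts the exposure by exactly one period and cannot.

**Remark 2.1 (Relation to SpotIV).** Both models satisfy Conditions 2.2, 2.3, 4.1 and 4.3 of Li and Guo (2020). Their Condition 4.2, used to estimate the indices by sliced inverse regression, does not hold. In fact, it requires a matrix of rank two, while for a binary outcome that matrix has rank at most one. Proposition 2.1 shows that no other first step can fill this gap under the remaining conditions. The case $k=1$ is also the one in their application, which retains five IVs, including education level and residence type.

## 3 Methodology: a minimum distance estimator

Our procedure does not require the indices to be consistently estimable. It combines the minimum distance principle of Yatracos (1985) with the reduction of functional estimation to tests between convex sets (Donoho and Liu, 1991). Juditsky and Nemirovski (2020) developed this reduction for unions of convex sets.

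### 3.1 Step 1: candidate fits

Let $\hat v_i$ be the least squares residuals from regressing $d_i$ on $w_i$. For each $(\theta,g)$, let $\hat\mu(\theta,g)\in\mathbb R^n$ have entries $g(d_i\beta+w_i^\top\kappa,w_i^\top\eta,\hat v_i)$. Let $\hat\tau(\theta,g)$ be (1) with the expectation replaced by the average over the $\hat v_i$.

### 3.2 Step 2: separating directions

Put $\Theta_n=\Theta\cap(n^{-1}\mathbb Z)^{2p+1}$. For $\theta\in\Theta_n$ and integers $-n\le l<n$, define the cell
$$
\mathcal M_{\theta,l}=\{\hat\mu(\theta,g):g\in\mathcal G,\ l/n\le\hat\tau(\theta,g)\le(l+1)/n\}.
$$
The class $\mathcal G$ is convex, and it is compact under locally uniform convergence. Hence each cell is convex and compact.

For each pair of disjoint nonempty cells $\mathcal M,\mathcal M'$, take the unit vector $e$ along the shortest element of $\mathcal M-\mathcal M'$. Let $\|\mu\|_*$ be the maximum of $|e^\top\mu|$ over these vectors, or zero if there are none. Then $\|\cdot\|_*\le\|\cdot\|_2$. By convexity, any two cells satisfy
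$$
\operatorname{dist}(\mathcal M,\mathcal M')\le\|\mu-\mu'\|_*\qquad\text{for all }\mu\in\mathcal M,\ \mu'\in\mathcal M'. \tag{2}
$$

### 3.3 Step 3: inference for the CATE

Let $(\hat\theta,\hat g)$ minimize $\|y-\hat\mu(\theta,g)\|_*$ over $\Theta_n\times\mathcal G$. The estimator is $\hat\tau=\hat\tau(\hat\theta,\hat g)$, with the smallest value taken in case of ties. Let $\mathrm{CI}$ be the smallest interval containing the points $\hat\tau(\theta,g)\pm n^{-1/2}\log n$ for all $(\theta,g)\in\Theta_n\times\mathcal G$ with $\|y-\hat\mu(\theta,g)\|_*\le\log n$.

The procedure uses $r$, $L$ and $\mathcal C$. It does not use a bandwidth, $\gamma$, or the law of $(w_i,v_i)$.

## 4 Theoretical justifications

For $\omega>0$, let $\delta(\omega)$ be the $k$-th smallest of the numbers $\operatorname{dist}(\omega\gamma_j,\mathbb Z)$, $j\in\mathcal D$. Set $\delta\equiv1/2$ if $|\mathcal D|<k$. A small $\delta(\omega)$ means that $k$ discrete IVs each shift the exposure by nearly a multiple of $1/\omega$. Define
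$$
\lambda=\limsup_{\omega\to\infty}\frac{\log\{1/\delta(\omega)\}}{\log\omega}\in[0,\infty].
$$

### 4.1 Lower bound

**Theorem 4.1.** *Under Conditions 2.1–2.3, $R_n\ge c\underline\rho_n$, where*
$$
\underline\rho_n=n^{-1/3}+\sup_{\omega\ge1}\min\big\{\omega^{-2},\ (n\delta(\omega)^2)^{-2/5}\big\}.
$$
*The bound already holds in the submodel with $q(a,u)=\mathbf 1(a+u>0)$, $\beta=1$ and $\kappa=0$. Any interval with coverage at least $0.9$ throughout this submodel has length at least $c\underline\rho_n$ with probability at least $1/2$ under one of its members. The bound $cn^{-1/3}$ remains if a specified continuous IV is known to be valid.*

### 4.2 Upper bound

For $Q\ge1$, define
$$
H(Q)=\max_{j\in\mathcal D}\ \max_{N\in\mathbb N,\,1\le N\le Q}\ \frac1N\sum_{\nu=1}^N\delta(\nu/|\gamma_j|)^{-2}\in[4,\infty],
$$
with $H\equiv4$ if $|\mathcal D|<k$. The next lemma is a quantitative form of the majority rule.

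**Lemma 4.1.** *Under Condition 2.1, there are constants $C,R$ with the following property. For all $(\theta_1,g_1),(\theta_2,g_2)\in\Theta\times\mathcal G$ and all $h\in(0,1]$ with $H(1/h)<\infty$,*
$$
|\tau(\theta_1,g_1)-\tau(\theta_2,g_2)|\le Ch^2+C\frac{\sqrt{H(1/h)}}{h}\,\big\{\mathbb E\,\Delta(w_i,v_i)^2\big\}^{1/2},
$$
*where $\Delta=(m_{\theta_1,g_1}-m_{\theta_2,g_2})\mathbf 1(\|x-x_0\|_2\le R)$. If the two models share a valid continuous IV, the bound holds for all $h\in(0,1]$ with $H$ replaced by $1$.*

**Theorem 4.2.** *Let*
$$
\overline\rho_n=\inf_{0<h\le1}\Big\{h^2+\sqrt{\frac{H(1/h)\log n}{nh^2}}\Big\}.
$$
*Under Conditions 2.1–2.3, the following hold uniformly in $(\theta,g)$.*

*(a) $\mathbb E|\hat\tau-\tau(\theta,g)|\le C\overline\rho_n$.*

*(b) $\mathbb P(\tau(\theta,g)\in\mathrm{CI})\ge1-C/n$, where $C$ depends on $\gamma$ only through an upper bound on $\|\gamma\|_2$.*

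*(c) The length of $\mathrm{CI}$ is at most $C\overline\rho_n\sqrt{\log n}$ with probability at least $1-C/n$.*

*If a specified continuous IV is known to be valid and $\Theta$ is restricted accordingly, the same statements hold with $\overline\rho_n=(\log n/n)^{1/3}$.*

Apart from the logarithm, this is the SpotIV bound with its variance multiplied by $H(1/h)$.

### 4.3 The minimax exponent

**Theorem 4.3.** *Under Conditions 2.1–2.3,*
$$
\liminf_{n\to\infty}\frac{\log(1/R_n)}{\log n}=\frac{2}{5+\max\{1,2\lambda\}}. \tag{3}
$$
*The CATE is not identified if there are $k$ discrete IVs whose coefficients $\gamma_j$ are integer multiples of a common number. Otherwise $R_n\to0$.*

**Corollary 4.1.** *Assume Conditions 2.1–2.3. If $|\mathcal D|<k$, then $cn^{-1/3}\le R_n\le C(\log n/n)^{1/3}$. If $|\mathcal D|\ge k$, the following hold.*

*(a) For $k=1$, the CATE is not identified.*

*(b) For $k=2$, $R_n\ge cn^{-2/7}$ for every $\gamma$, and $R_n=n^{-2/7+o(1)}$ for Lebesgue almost every $\gamma$.*

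*(c) For $k\ge3$, $R_n=n^{-1/3+o(1)}$ for Lebesgue almost every $\gamma$.*

The threshold three has a simple explanation. Two admissible valid sets may overlap in only $k$ IVs, all of them discrete. The hardest pairs of models oscillate at a frequency of order $1/h$, with amplitude $h^2$, on a strip of width $h$. Their Kullback–Leibler divergence is at most of order $nh^5\delta^2$, whereas the usual two-dimensional bump gives $nh^6$. At such frequencies, the smallest $\delta$ is typically about $h^{1/(k-1)}$. The oscillating pair is therefore harder exactly when $2/(k-1)>1$.

The words "almost every" cannot be removed. When $|\mathcal D|\ge k$, identification fails at every rational $\gamma$, whatever the margin. Identification for all $\gamma$ thus holds if and only if $|\mathcal D|<k$. This is the same as $|\mathcal C|>2r$, which says that the continuous IVs alone are guaranteed a valid majority.

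These are statements about the whole model class. They do not exclude faster convergence at a particular $g$ for which the indices are well determined.

## Appendix A. Proof of Theorem 4.1

Suppose that two models have CATEs differing by $D$, and that their $n$-sample Kullback–Leibler divergence $\mathrm{KL}$ is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Any estimator then errs by at least $D/2$ with probability at least $3/8$ under one of them. An interval with coverage $0.9$ under both contains both CATEs with probability at least $0.55$ under the first. It therefore suffices to construct such a pair for each term of $\underline\rho_n$.

**A family of threshold models.** Let $\Phi$ be the standard normal distribution function. Let $\psi:\mathbb R\to[0,1]$ be smooth and supported in $(-1,1)$, with $\psi(0)=1$. Put $h_0=\min\{1,|d_0-d_0'|\}$. For $0<h\le h_0$, consider
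$$
g(a,b,v)=\Phi(a)+\varepsilon h^2\,\psi\big((a-d_0)/h\big)\,S(a,b,v),
$$
where $S$ is smooth, $|S|\le1$, and its derivatives of order $l=1,2$ are bounded by $Ch^{-l}$.

The perturbation vanishes for $|a-d_0|\ge h$, and its first two derivatives are bounded by $C\varepsilon$. Also $|\Phi'|,|\Phi''|<1/2$, and $\Phi'$ is bounded below on $[d_0-1,d_0+1]$. Hence a small constant $\varepsilon$ ensures that:

- $g(\cdot,b,v)$ is a distribution function;
- $g\in\mathcal G$;
- $g\in[c,1-c]$ when $|a-d_0|\le1$.

The density $f_u(u\mid b,v)=(\partial_ag)(-u,b,v)$ realizes $g$ with the link $\mathbf 1(a+u>0)$.

Take two such models with $\theta_l=(1,0,\eta_l)$ and factors $S_l$, $l=1,2$. The divergence between Bernoulli laws with means $s,t$ is at most $(s-t)^2/\{t(1-t)\}$. Therefore
$$
\mathrm{KL}\le Cn\varepsilon^2h^4\,\mathbb E\big[\{S_1(d_i,w_i^\top\eta_1,v_i)-S_2(d_i,w_i^\top\eta_2,v_i)\}^2\,\mathbf 1(|d_i-d_0|\le h)\big]. \tag{4}
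$$
Condition 2.1(a) gives $\mathbb P(|d_i-d_0|\le h\mid w_i)\le Ch$. Since the perturbations vanish at $a=d_0'$,
$$
D=\varepsilon h^2\,\big|\mathbb E\{S_1(d_0,w_0^\top\eta_1,v_i)-S_2(d_0,w_0^\top\eta_2,v_i)\}\big|. \tag{5}
$$

**The first term.** Choose $j\in\mathcal C$, different from the specified valid IV if there is one. Take $\eta_1=\eta_2=e_j$, $S_1=\psi((b-w_{0j})/h)$ and $S_2=0$. Then $\mathrm{KL}\le Cn\varepsilon^2h^6$ and $D=\varepsilon h^2$. Take $h=h_0n^{-1/6}$ and $\varepsilon$ small.

**The second term.** If $|\mathcal D|<k$, this term is $O(n^{-2/5})$ and is covered by the first. Otherwise fix $\omega\ge1$. Choose $J\subset\mathcal D$ of size $k$ with $\operatorname{dist}(\omega\gamma_j,\mathbb Z)\le\delta(\omega)$ for all $j\in J$. Split the other $2r$ IVs into sets $I_1,I_2$ of size $r$, each containing a continuous IV.

Put $\Gamma=\|\gamma\|_\infty$. Let $\eta_l$ equal $\gamma/\Gamma$ on $I_l$ and zero elsewhere, so that $\theta_l\in\Theta$. For $h\le h_0/\omega$, the factors
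$$
S_1=\cos\{2\pi\omega\Gamma(b-w_0^\top\eta_1)\},\qquad
S_2=\cos\big\{2\pi\omega\big(a-v-w_0^\top\gamma-\Gamma(b-w_0^\top\eta_2)\big)\big\}
$$
are admissible. In (4), the arguments of the two cosines differ by $2\pi\omega\sum_{j\in J}\gamma_j(w_{ij}-w_{0j})$. The differences $w_{ij}-w_{0j}$ are bounded integers, so this quantity is within $C\delta(\omega)$ of $2\pi\mathbb Z$. Hence
$$
\mathrm{KL}\le Cn\varepsilon^2h^5\delta(\omega)^2. \tag{6}
$$
In (5), $S_1=1$, and so
$$
D\ge\varepsilon h^2\Big(1-\sup_{\omega'\ge1}\big|\mathbb Ee^{2\pi\mathrm i\omega'v_i}\big|\Big).
$$
The supremum is less than one because $v_i$ has a density. Taking $h=h_0\min\{\omega^{-1},(n\delta(\omega)^2)^{-1/5}\}$ and $\varepsilon$ small completes the proof. The constants do not depend on $\omega$. ∎

## Appendix B. Proof of Lemma 4.1

For a fixed $C_0$, let $\mathcal F$ be the class of functions on $\mathbb R^{\mathcal C}$ that have a $C_0$-Lipschitz gradient and depend only on the orthogonal projection of $x$ onto some plane. The plane may vary with the function. We write $\|\cdot\|_{[R]}$ for the Lebesgue $L^2$ norm on the ball of radius $R$ about the origin. Constants in this appendix may also depend on $C_0$ and on a fixed $R_0\ge1$.

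The first lemma uses the kernel convolution device of Goldenshluger and Lepski (2008).

**Lemma B.1.** *There is $R_1$ such that, for $F_1,F_2\in\mathcal F$, $\|x\|_2\le R_0$ and $h\in(0,1]$,*
$$
|F_1(x)-F_2(x)|\le Ch^2+Ch^{-1}\|F_1-F_2\|_{[R_1]}.
$$

*Proof.* Let $K_l$ be the uniform density on a centered box with half-width $h$ along an orthonormal basis of the plane of $F_l$, and half-width $1$ in the orthogonal directions. By symmetry and Taylor's theorem, $G_l=F_l-K_l*F_l$ satisfies $\|G_l\|_\infty\le Ch^2$.

Put $K=K_1+K_2-K_1*K_2$. Then $F_1-K*F_1=G_1-K_2*G_1$ and $F_2-K*F_2=G_2-K_1*G_2$. Both are bounded by $Ch^2$. The kernel $K$ is supported in a fixed ball, and $\|K\|_{L^2}\le C/h$ by Young's inequality. Apply Cauchy–Schwarz to $K*(F_1-F_2)(x)$. ∎

In the next two lemmas, $J\subset\mathcal D$ has size $k$, and the values of $H$ that appear are finite.

**Lemma B.2.** *There is $R_2$ with the following property. Let $f:\mathbb R\to\mathbb R$ have an $M$-Lipschitz derivative, and put $\epsilon=\max_{j\in J}\|f(\cdot+\gamma_j)-f\|_{[R_2]}$. Then, for $|t|\le R_0$ and integers $N\ge1$,*
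$$
|f(t)-f(0)|\le CMN^{-2}+C\epsilon\sqrt{NH(N)}.
$$

*Proof.* Fix $j_0\in J$ and put $\ell=|\gamma_{j_0}|$. Choose a smooth compactly supported $\chi$ with $\sum_{l\in\mathbb Z}\chi(s+l\ell)=1$. Define the $\ell$-periodic function $\tilde f(s)=\sum_l\chi(s+l\ell)f(s+l\ell)$. Then
$$
\tilde f(s)-f(s)=\sum_l\chi(s+l\ell)D_l(s),\qquad D_l(s)=f(s+l\ell)-f(s).
$$
On $I=[-R_0-2\|\gamma\|_\infty,R_0+2\|\gamma\|_\infty]$, only a fixed finite set of $l$ contributes. Up to sign, each $D_l$ is a sum of $|l|$ translates of $f(\cdot+\gamma_{j_0})-f$. For $R_2$ large, its $L^2$ norm on the unit neighborhood of $I$ is therefore at most $C\epsilon$. Also $D_l'$ is $2M$-Lipschitz.

Let $s\in I$. Averaging $D_l$ over $[s-1/N,s+1/N]$ gives $|D_l(s)|\le C(MN^{-2}+\epsilon\sqrt N)$. The identity $\int_{-1}^1s'D_l(s+s')\,ds'=\frac23D_l'(s)+O(M)$ gives $|D_l'(s)|\le C(M+\epsilon)$. Consequently
$$
\|\tilde f-f\|_{L^2(I)}\le C\epsilon,\qquad \sup_I|\tilde f-f|\le C(MN^{-2}+\epsilon\sqrt N). \tag{7}
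$$
By the product rule and the same bounds with $N=1$, $\tilde f'$ is $C(M+\epsilon)$-Lipschitz on $I$. By periodicity this holds on $\mathbb R$.

Write $\tilde f(s)=\sum_\nu c_\nu e^{2\pi\mathrm i\nu s/\ell}$. By (7), $\|\tilde f(\cdot+\gamma_j)-\tilde f\|_{L^2[0,\ell]}\le C\epsilon$ for each $j\in J$. Apply Parseval's identity, use $|e^{2\pi\mathrm ia}-1|\ge4\operatorname{dist}(a,\mathbb Z)$, and sum over $j\in J$. This gives
$$
\sum_{\nu\ne0}|c_\nu|^2\,\delta(|\nu|/\ell)^2\le C\epsilon^2 .
$$
By Cauchy–Schwarz, $\sum_{1\le|\nu|\le N}|c_\nu|\le C\epsilon\sqrt{NH(N)}$.

Let $\zeta$ be an even Schwartz function whose Fourier transform $\int\zeta(s)e^{-2\pi\mathrm i\omega s}ds$ takes values in $[0,1]$, equals one at zero, and vanishes for $|\omega|\ge1$. Put $\zeta_N(s)=(N/\ell)\zeta(Ns/\ell)$. Taylor's theorem gives $\|\tilde f-\zeta_N*\tilde f\|_\infty\le C(M+\epsilon)N^{-2}$. Moreover $\|\zeta_N*\tilde f-c_0\|_\infty\le\sum_{1\le|\nu|\le N}|c_\nu|$. Together with (7), these bounds place both $f(t)$ and $f(0)$ within the stated distance of $c_0$. ∎

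**Lemma B.3.** *There is $R_3$ with the following property. Let $F\in\mathcal F$ and $\|x\|_2,\|\mathbf a\|_2,|t|\le R_0$. Put $E_j=F(\cdot+\gamma_j\mathbf a)-F$. Then, for $h\in(0,1]$,*
$$
|F(x+t\mathbf a)-F(x)|\le Ch^2+Ch^{-1}\sqrt{H(1/h)}\,\max_{j\in J}\|E_j\|_{[R_3]}.
$$

*Proof.* The functions $F$ and $E_j$ depend only on the projection onto the same plane. By Fubini's theorem, the $L^2$ norm of $E_j$ on a disc in that plane is at most a constant times its norm on a slightly larger ball. We may therefore work in $\mathbb R^2$. After a translation and a rotation, $x=0$ and $\mathbf a=(\sigma,0)$ with $0\le\sigma\le R_0$.

Suppose first that $\sigma\le R_0h$, and take any $j\in J$. Taylor's theorem gives $F(t\mathbf a)-F(0)=(t/\gamma_j)E_j(0)+O(h^2)$. Lemma B.1 bounds $|E_j(0)|$ as required.

Now suppose that $\sigma>R_0h$. Put $f(s)=(2h)^{-1}\int_{-h}^hF(\sigma s,s')\,ds'$. Then $|f(s)-F(s\mathbf a)|\le Ch^2$, and $f'$ is $C\sigma^2$-Lipschitz. Jensen's inequality and a change of variables give
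$$
\|f(\cdot+\gamma_j)-f\|_{[R_2]}\le(2h\sigma)^{-1/2}\|E_j\|_{[R_3]}.
$$
Apply Lemma B.2 with $N=\lfloor\sigma/(R_0h)\rfloor\in[1,1/h]$. The claim follows from $\sigma^2N^{-2}\le Ch^2$ and $N/(h\sigma)\le h^{-2}$. ∎

**Proof of Lemma 4.1.** Changing the sign of a discrete IV does not change $\delta$. We may thus assume that $z_0+e_j$ is in the support of $z_i$ for every $j\in\mathcal D$.

Choose $j_l\in\mathcal V(\theta_l)\cap\mathcal C$, with $j_1=j_2$ if possible, and put $\mathbf a_l=e_{j_l}/\gamma_{j_l}$. Fix $v$ in the support of $v_i$ and define
$$
F_l(x)=m_{\theta_l,g_l}\big((x_0+x,z_0),v\big),\qquad t=d_0-w_0^\top\gamma-v .
$$
Then $F_l\in\mathcal F$ for a fixed $C_0$, and $t$ is bounded. Since $j_l$ is valid in model $l$,
$$
g_l(d_0\beta_l+w_0^\top\kappa_l,\,w_0^\top\eta_l,\,v)=F_l(t\mathbf a_l).
$$
With $\mathbf a=\mathbf a_1-\mathbf a_2$ and $\Delta_0=F_1-F_2$,
$$
F_1(t\mathbf a_1)-F_2(t\mathbf a_2)=\Delta_0(t\mathbf a_2)+\{F_1(t\mathbf a_2+t\mathbf a)-F_1(t\mathbf a_2)\}. \tag{8}
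$$
Lemma B.1 bounds the first term. The second term vanishes if $j_1=j_2$.

Otherwise $\mathcal V(\theta_1)\cap\mathcal V(\theta_2)\subset\mathcal D$. This intersection has at least $2(p-r)-p=k$ elements; let $J$ consist of $k$ of them. Each $j\in J$ is valid in both models, so
$$
\Delta_j(x):=(m_{\theta_1,g_1}-m_{\theta_2,g_2})\big((x_0+x,z_0+e_j),v\big)=F_1(x+\gamma_j\mathbf a_1)-F_2(x+\gamma_j\mathbf a_2).
$$
It follows that
$$
F_1(x+\gamma_j\mathbf a)-F_1(x)=\Delta_j(x-\gamma_j\mathbf a_2)-\Delta_0(x).
$$
By Lemmas B.1 and B.3, for a fixed $R$ the absolute value of (8) is at most
$$
Ch^2+Ch^{-1}\sqrt{H(1/h)}\,\Big(\sum_{j\in J\cup\{0\}}\|\Delta_j\|_{[R]}^2\Big)^{1/2}.
$$
The joint density of $(x_i,z_i)$ is bounded below when $\|x-x_0\|_2\le R$ and $z$ is in the support. As $v_i$ is independent of $w_i$, the sum is at most $C\,\mathbb E[\Delta^2\mid v_i=v]$. Integrate over $v$ using Jensen's inequality, and repeat the argument for $d_0'$. ∎

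## Appendix C. Proof of Theorem 4.2

Fix $h\in(0,1]$ with $H(1/h)<\infty$. If there is none, parts (a) and (c) are trivial, and the proof of (b) below does not involve $h$. Let $\Lambda=Ch^{-1}\sqrt{H(1/h)}\ge1$ be the coefficient in Lemma 4.1, and put $\epsilon_n=\sqrt{\log n/n}$. Write $P$ and $P_n$ for the population and empirical laws of $(w_i,v_i)$.

We use two standard facts.

- On a fixed cube, $\mathcal G$ has sup-norm metric entropy at most $C\epsilon^{-3/2}$ at scale $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
- For a separable class with $|f|\le B$ and $Pf^2\le\sigma^2$, the variable $Z=\sup_f|(P_n-P)f|$ exceeds $2\mathbb EZ+C\sigma\sqrt{s/n}+CBs/n$ with probability at most $e^{-s}$ (Bousquet, 2002).

**Lemma C.1.** *With probability at least $1-C/n$, simultaneously for all $\theta_1,\theta_2\in\Theta_n$ and $g_1,g_2\in\mathcal G$,*
$$
|\tau(\theta_1,g_1)-\tau(\theta_2,g_2)|\le Ch^2+C\Lambda\{(P_n\Delta^2)^{1/2}+\epsilon_n\}.
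$$

*Proof.* Fix an ordered pair $(\theta_1,\theta_2)$. Consider $\tau(\theta_1,g_1)-\tau(\theta_2,g_2)-P(\xi\Delta)$ as a function of $(g_1,g_2)\in\mathcal G^2$ and of $\xi$ in the weakly compact ball $\{P\xi^2\le\Lambda^2\}$. Both sets are convex and compact, and the function is affine and continuous in each argument. The supremum over $(g_1,g_2)$ and the minimum over $\xi$ can therefore be interchanged (Sion, 1958). By Lemma 4.1, there is a single nonrandom $\xi$ in the ball with
$$
\tau(\theta_1,g_1)-\tau(\theta_2,g_2)\le Ch^2+P(\xi\Delta)\qquad\text{for all }g_1,g_2\in\mathcal G.
$$
Let $\bar\xi=\xi\,\mathbf 1(|\xi|\le\Lambda/\epsilon_n)$. Then $P|\xi-\bar\xi|\le\Lambda\epsilon_n$. Since $|\Delta|\le1$,
$$
P(\xi\Delta)\le\Lambda\epsilon_n+(P_n\bar\xi^2)^{1/2}(P_n\Delta^2)^{1/2}+Z,\qquad Z=\sup_{g_1,g_2}|(P_n-P)(\bar\xi\Delta)|.
$$
Where $\Delta\ne0$, the arguments of $g_1$ and $g_2$ lie in a fixed cube. Also $P_n\{\bar\xi^2(\Delta-\Delta')^2\}\le\|\Delta-\Delta'\|_\infty^2P_n\bar\xi^2$. Symmetrization and Dudley's entropy integral give
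$$
\mathbb EZ\le Cn^{-1/2}\,\mathbb E(P_n\bar\xi^2)^{1/2}\int_0^2\epsilon^{-3/4}d\epsilon\le C\Lambda n^{-1/2}.
$$
Fix $A>0$. The concentration inequality with $\sigma=\Lambda$, $B=\Lambda/\epsilon_n$ and $s=A\log n$ gives $Z\le C\Lambda\epsilon_n$. Bernstein's inequality, with $\bar\xi^2\le\Lambda^2/\epsilon_n^2$ and $P\bar\xi^4\le\Lambda^4/\epsilon_n^2$, gives $P_n\bar\xi^2\le C\Lambda^2$. Each bound fails with probability at most $n^{-A}$. There are polynomially many ordered pairs in $\Theta_n$, so a union bound with $A$ large proves the lemma. ∎

Let $(\theta,g)$ be the true parameter, and let $\mu(\theta',g')$ have entries $m_{\theta',g'}(w_i,v_i)$. The following four events hold together with probability at least $1-C/n$.

1. $\|\hat v-v\|_2\le C\sqrt{\log n}$. Indeed, $v-\hat v$ is the projection of $v$ onto a space of dimension at most $p$ determined by the $w_i$. Hoeffding's inequality applies to each vector of an orthonormal basis.
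2. The empirical distribution function of the $v_i$ is uniformly within $C\epsilon_n$ of the true one, by the Dvoretzky–Kiefer–Wolfowitz inequality.
3. $\sum_i(d_i^2+\|w_i\|_2^2)\le n^2$, by Markov's inequality.
4. $\|y-\mu(\theta,g)\|_*\le C\sqrt{\log n}$. Given all $(d_i,w_i)$, the polynomially many directions defining $\|\cdot\|_*$ are fixed, and Hoeffding's inequality applies to each.

Members of $\mathcal G$ are $L$-Lipschitz and $v_i$ is bounded. Events 1 and 2 therefore imply, for all $(\theta',g')\in\Theta\times\mathcal G$,
$$
\|\hat\mu(\theta',g')-\mu(\theta',g')\|_2\le C\sqrt{\log n},\qquad|\hat\tau(\theta',g')-\tau(\theta',g')|\le C\epsilon_n. \tag{9}
$$
Round each coordinate of $\theta$ toward zero to a multiple of $1/n$. This preserves zero coordinates and gives $\theta^\circ\in\Theta_n$. We have $|\tau(\theta^\circ,g)-\tau(\theta,g)|\le C/n$. By event 3, $\|\mu(\theta^\circ,g)-\mu(\theta,g)\|_2\le C$. Together with event 4 and (9), this yields a constant $C_1$ such that
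$$
\|y-\hat\mu(\theta^\circ,g)\|_*\le C_1\sqrt{\log n},\qquad|\hat\tau(\theta^\circ,g)-\tau(\theta,g)|\le C_1\epsilon_n. \tag{10}
$$
Thus $\mathrm{CI}$ covers $\tau(\theta,g)$ once $\sqrt{\log n}\ge C_1$. Smaller $n$ are absorbed in the constant. In this argument $\gamma$ enters only through $\mathbb Ed_i^2$ in event 3. This proves (b).

Now assume also the event of Lemma C.1. Let $(\theta',g')\in\Theta_n\times\mathcal G$ satisfy $\|y-\hat\mu(\theta',g')\|_*\le s$. By (2) and (10), the cells of $(\theta',g')$ and $(\theta^\circ,g)$ are at distance at most $s+C_1\sqrt{\log n}$. Hence there are $g_1,g_2\in\mathcal G$ with
$$
\|\hat\mu(\theta',g_1)-\hat\mu(\theta^\circ,g_2)\|_2\le s+C_1\sqrt{\log n},
$$
$$
|\hat\tau(\theta',g_1)-\hat\tau(\theta',g')|\le1/n,\qquad|\hat\tau(\theta^\circ,g_2)-\hat\tau(\theta^\circ,g)|\le1/n.
$$
Apply Lemma C.1 to $(\theta',g_1)$ and $(\theta^\circ,g_2)$, and use (9) and (10). We obtain
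$$
|\hat\tau(\theta',g')-\tau(\theta,g)|\le Ch^2+C\Lambda(s/\sqrt n+\epsilon_n).
$$
Taking $s=\log n$ and a nearly optimal $h$ proves (c). By (10), the minimizer $(\hat\theta,\hat g)$ qualifies with $s=C_1\sqrt{\log n}$. Since its error is always at most $2$, (a) follows.

If a specified continuous IV is valid throughout $\Theta$, Lemma 4.1 allows $\Lambda=C/h$. The choice $h=(\log n/n)^{1/6}$ then gives the last assertion. ∎

## Appendix D. Proofs of Theorem 4.3 and Corollary 4.1

If $|\mathcal D|<k$, then $\lambda=0$ and $H\equiv4$, and all claims follow from Theorems 4.1 and 4.2. Assume $|\mathcal D|\ge k$. For $J\subset\mathcal D$ of size $k$, put $\delta_J(\omega)=\max_{j\in J}\operatorname{dist}(\omega\gamma_j,\mathbb Z)$, so that $\delta=\min_J\delta_J$.

**Identification.** The arithmetic condition in Theorem 4.3 says that $\delta(\omega)=0$ for some $\omega>0$. Positive integer multiples of $\omega$ are then also zeros. Hence $\lambda=\infty$, and we may take $\omega\ge1$. By (6), the two models of Appendix A have the same observed law, while their CATEs differ. If instead $\delta$ has no positive zero, then $H$ is finite everywhere and $\overline\rho_n\to0$.

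**The inequality $\le$ in (3).** Theorem 4.1 bounds the left side by $1/3$. If $0<t<\lambda$, there are arbitrarily large $\omega$ with $\delta(\omega)\le\omega^{-t}$. For $n=\lfloor\omega^{5+2t}\rfloor$, Theorem 4.1 gives $R_n\ge c\omega^{-2}\ge c'n^{-2/(5+2t)}$. Let $t\uparrow\lambda$.

**The inequality $\ge$ in (3).** This is trivial when $\lambda=\infty$, since $R_n\le1$. Otherwise fix $t>\max\{\lambda,1/2\}$ and $j\in\mathcal D$. As $\delta$ has no positive zero, $\delta(\nu/|\gamma_j|)\ge c\nu^{-t}$ for all integers $\nu\ge1$.

Suppose that two integers $0\le\nu<\nu'$ both satisfy $\delta_J(\cdot/|\gamma_j|)\le s$. The triangle inequality gives $c(\nu'-\nu)^{-t}\le2s$. Since $\nu=0$ is such an integer, at most $CNs^{1/t}$ of them lie in $[1,N]$. Summing over $J$ gives the same count for $\delta$.

The $i$-th smallest value $s_i$ of $\delta(\nu/|\gamma_j|)$, $1\le\nu\le N$, therefore satisfies $i\le CNs_i^{1/t}$. Hence
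$$
\sum_{i=1}^Ns_i^{-2}\le CN^{2t}\sum_{i\ge1}i^{-2t}\le CN^{2t},
$$
and $H(Q)\le CQ^{2t-1}$. Theorem 4.2 with $h=(\log n/n)^{1/(5+2t)}$ yields
$$
R_n\le C(\log n/n)^{2/(5+2t)}. \tag{11}
$$
Letting $t\downarrow\max\{\lambda,1/2\}$ proves Theorem 4.3.

**Proof of Corollary 4.1.** Part (a) holds because $\delta(1/|\gamma_j|)=0$ for any $j\in\mathcal D$ when $k=1$.

For the lower bound in (b), take distinct $j,j'\in\mathcal D$ and $Q=n^{1/7}$. By Dirichlet's approximation theorem, some integer $1\le\nu\le Q$ satisfies $\operatorname{dist}(\nu\gamma_{j'}/|\gamma_j|,\mathbb Z)\le1/Q$. Put $\omega=\lceil|\gamma_j|\rceil\nu/|\gamma_j|$. Then $1\le\omega\le CQ$ and $\delta(\omega)\le C/Q$. Theorem 4.1 gives
$$
R_n\ge c\min\{Q^{-2},(n/Q^2)^{-2/5}\}=cn^{-2/7}.
$$

Finally, let $k\ge2$ and $t>1/(k-1)$. Fix $J$ and $j\in J$, and put $\alpha=(\gamma_{j'}/|\gamma_j|)_{j'\in J\setminus\{j\}}$. In each unit cube, the set of $\alpha$ with $\max_{j'}\operatorname{dist}(\nu\alpha_{j'},\mathbb Z)<\nu^{-t}$ has measure at most $(2\nu^{-t})^{k-1}$. This is summable in $\nu$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\gamma$ the inequality holds for only finitely many $\nu$.

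If $\nu$ is the integer nearest to $\omega|\gamma_j|$, then
$$
\operatorname{dist}(\nu\alpha_{j'},\mathbb Z)\le(1+|\alpha_{j'}|)\,\delta_J(\omega).
$$
So $\delta_J(\omega)\ge c\omega^{-t}$ for all large $\omega$. Taking all $J$ and a sequence $t\downarrow1/(k-1)$ shows that $\lambda\le1/(k-1)$ for almost every $\gamma$. Inequality (11) now gives $R_n\le n^{-2/7+o(1)}$ for $k=2$ and $R_n\le n^{-1/3+o(1)}$ for $k\ge3$. These match the lower bounds. ∎
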